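# Dynamical sources, context trees and time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Variable Length Markov Chain (VLMC) is produced by a piecewise affine dynamical source, but in reverse order. We ask which sources remain regular when time is reversed. Our sources have finitely many full branches and preserve Lebesgue measure. A *mirror* of a source is a source that emits the reversed process.

If a source and a mirror are each $C^2$ over some interval, then over all such intervals they obey a logistic law with one common slope. Slope zero is the affine case, and there we determine which pairs of context trees belong to a non-null stationary VLMC and its reversal. If a source is $C^2$ everywhere and is not logistic, none of its mirrors is $C^1$ over any interval. If it is $C^3$ everywhere and is not smoothly conjugate to a piecewise homographic map, the possible probabilities of the next letter given the past form a Lebesgue null set.

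## 1 Introduction

Take a stationary random sequence of letters and read it from right to left. The entropy and the Dirichlet series do not change. The mechanism that produces the letters may change a great deal, and this change is our subject.

Cénac, Chauvin, Paccaut and Pouyanne [5] associate with a stationary VLMC $(X_n)$ a piecewise affine map $T$ of $[0,1]$ that preserves Lebesgue measure. This is a dynamical source in the sense of Clément, Flajolet and Vallée [7]. The process $(Y_n)$ that it emits is *symmetrically distributed* with $(X_n)$: the word $Y_0\dots Y_n$ has the law of $X_n\dots X_0$. The construction can be applied again to $(Y_n)$, and it yields a second source, which we call a mirror of the first. Is the mirror piecewise affine too? More generally, *which sources are regular in both directions of time?*

For finite context trees, time reversal was studied by Martín, Seroussi and Weinberger [12], who describe the reversed tree by means of a finite state closure. Ellison et al. [8] show how much the set of predictive states can depend on the direction of time. Berghout, Fernández and Verbitskiy [2] discuss whether continuity of the transition probabilities survives reversal.

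For smooth maps, the probability of the next letter given the past is the scaling function of Sullivan [17]; see also Jiang [11]. It lives on a Cantor set of pasts. For continued fractions, however, it is a smooth function of one real variable, as the natural extension of Nakada, Ito and Tanaka [13] shows. Schweiger [16] studies such dual maps for piecewise homographic systems. Arnoux and Schmidt [1] obtain a natural extension from a planar attractor whenever this attractor has positive area. In these works, homographic branches are the means of producing a dual. We prove converse statements, in which the homographic form is the conclusion.

Here is the simplest case. Let $T$ have two increasing branches, and let $g_0$ be the derivative of the first inverse branch. Assume that $g_0$ is $C^2$ with values in $]0,1[$. If
$$\log\frac{g_0(x)}{1-g_0(x)}=\kappa x+\tau$$
for some constants $\kappa$ and $\tau$, the source is its own mirror. In every other case, no mirror is $C^1$ over any interval, and the values of $\mathbf P(Y_0=0\mid\text{past})$ form a Lebesgue null set.

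For any finite alphabet, and sources with full branches that preserve Lebesgue measure, we prove the following.

- If a source and a mirror are each $C^2$ over some interval, both are logistic wherever they are $C^2$, with the same $\kappa$ (Theorem 7). The pairs that are $C^2$ everywhere are classified in Theorem 12.
- The case $\kappa=0$ gives all the pairs of trees, finite or infinite, of a non-null stationary VLMC and its reversal (Theorem 13).
- A $C^2$ source with a mirror that is merely $C^1$ over one interval is logistic (Theorem 16).
- For a $C^3$ source, the predictions form a null set unless the branches become homographies after a smooth change of variable (Theorem 19).

These statements are in the spirit of the rigidity theorem of Ghys [10] for Anosov flows with smooth foliations, but the proofs are elementary.

Section 2 contains the definitions. Section 3 deals with regularity assumed in both directions, and Section 4 with smooth sources. Examples are worked out in Section 5, where we also show that logistic rigidity fails in every class $C^{1+\alpha}$, $\alpha<1$. Section 6 lists some questions.

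## 2 Sources and their mirrors

We define sources and mirrors first, then explain how context trees fit in this frame.

### 2.1 Words and sources

The alphabet $\mathcal A$ is finite and has at least two letters. We write $\mathcal W$ for the set of finite words, $\mathcal L$ for the compact set of left-infinite words, and $\overline w$ for the reversal of $w$. For $D\subseteq\mathcal W$, $\operatorname{Pref}(D)$ is the set of prefixes of words of $D$, these words included. We put $I=[0,1]$ and denote Lebesgue measure by $|\cdot|$.

**Definition 1 (Stationary law).** A *stationary law* is a function $\pi:\mathcal W\to\,]0,1]$ such that $\pi(\emptyset)=1$,
$$\sum_{a}\pi(aw)=\sum_b\pi(wb)=\pi(w)\quad\text{for all }w,\qquad\text{and}\qquad\max_{w\in\mathcal A^n}\pi(w)\to0 .$$

**Definition 2 (Source).** A *source* $\mathcal S$ is a family $(h_a)_{a\in\mathcal A}$ of homeomorphisms from $I$ onto intervals $I_a$ that cover $I$ and have disjoint interiors. Setting $h_w=h_{w_1}\circ\dots\circ h_{w_n}$ and $I_w=h_w(I)$, we require that

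(i) $\sum_a|h_a(K)|=|K|$ for every interval $K\subseteq I$;

(ii) $\max_{w\in\mathcal A^n}|I_w|\to0$.

Condition (i) says that the map $T$, equal to $h_a^{-1}$ on $I_a$, preserves Lebesgue measure. The source emits the itinerary $(Y_n)$ of a uniform point, whose stationary law is $\pi(w)=|I_w|$. By (i), each $h_a$ is Lipschitz. We put $g_a=|h_a'|$, so that $\sum_ag_a=1$ almost everywhere.

The *type* of the source consists of the order $<$ in which the $I_a$ are placed and of the signs $\varepsilon(a)=\pm1$ that tell whether $h_a$ increases or decreases. We extend $\varepsilon$ multiplicatively to words. Inside $I_w$, the intervals $I_{wb}$ follow the order $<$ if $\varepsilon(w)=1$, and the opposite order otherwise.

The next lemma is the construction of [5], for an arbitrary type.

**Lemma 3.** *There is exactly one source with a given type and a given stationary law.*

*Proof.* The lengths $\pi(w)$ and the above rule determine all the $I_w$. The families $(I_w)_w$ and $(I_{aw})_w$ are nested subdivisions of $I$ and $I_a$ with vanishing mesh. They are ordered alike if $\varepsilon(a)=1$, and oppositely otherwise. Hence a unique homeomorphism $h_a$ maps every $I_w$ onto $I_{aw}$. Condition (i) holds for $K=I_w$ by stationarity, then for all intervals by additivity and continuity. ∎

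### 2.2 Mirrors and logistic sources

**Definition 4 (Mirror).** A source $\mathcal S^*$ is a *mirror* of $\mathcal S$ when its law is $w\mapsto\pi(\overline w)$.

Thus $\mathcal S$ has one mirror of each type. Objects attached to $\mathcal S^*$ carry a star, and we put $J_w=I^*_{\overline w}$. Then $|J_w|=\pi(w)$, $J_{aw}\subseteq J_w$, and
$$\pi(aw)=\int_{I_w}g_a,\qquad\pi(wb)=\int_{J_w}g_b^*.\tag{1}$$

A *cut* of an order on $\mathcal A$ is an initial segment other than $\emptyset$ and $\mathcal A$. A set of letters written in place of a letter stands for a sum or a union, as in $g_U=\sum_{a\in U}g_a$. We write $\operatorname{logit}p=\log\frac p{1-p}$.

**Definition 5 (Regularity).** Let $K\subseteq I$ be an interval of positive length. The source is *$C^k$ over $K$* when all the $h_a$ are $C^k$ on $K$ with nonvanishing derivative. A *$C^k$ source* is one that is $C^k$ over $I$. The source is *$\kappa$-logistic over $K$* for an order $\prec$ when, for each cut $U$ of $\prec$, there is a constant $\tau_U$ such that
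$$\operatorname{logit}g_U(x)=\kappa x+\tau_U\quad\text{for almost every }x\in K.$$

**Remark 6.** The $\tau_U$ increase strictly with $U$, because the $h_a$ are injective. So the branches are analytic on $K$, with nonvanishing derivative. Being $0$-logistic means that they are affine on $K$.

For $\kappa\ne0$, put $f_U=1+e^{\tau_U+\kappa x}$, $f_\emptyset=1$ and $f_{\mathcal A}=e^{\kappa x}$. If $U=\{b:b\prec a\}$, integration gives
$$\kappa h_a=\varepsilon(a)\log(f_{U\cup\{a\}}/f_U)+\text{constant}.$$
Hence all branches are homographies in the variable $e^{\kappa x}$.

### 2.3 Context trees

We describe a saturated tree by the prefix-closed set $\mathcal N$ of its internal nodes. As in [5], it is a *context tree* when it has at most countably many infinite branches. A stationary process $(X_n)$ is a VLMC on this tree when, for each finite leaf $c$, the law of $X_0$ given the past is almost surely constant on the event that $X_{-1}X_{-2}\dots$ begins with $c$. It is *non-null* when all its transition probabilities are positive. A non-null stationary VLMC charges every finite word and has no atom [6, Lemma 2.16], so Definition 1 applies to it.

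Let $\mathcal S$ emit $(Y_n)$, and let $(X_n)$ be the reversed process. By (1), the mean of $g_a$ over $I_w$ equals $\mathbf P(X_0=a\mid X_{-1}\dots X_{-n}=w)$. Put
$$\mathcal N(\mathcal S)=\{w:\ \mathcal S\text{ is not affine over }I_w\}.$$
Then $(X_n)$ is a VLMC if and only if $\mathcal N(\mathcal S)$ has at most countably many infinite branches. In that case it can be taken non-null, and $\mathcal N(\mathcal S)$ is its smallest context tree. The same holds for $(Y_n)$ with $\mathcal N(\mathcal S^*)$.

## 3 Regularity in both directions

In this section, $\mathcal S^*$ is a mirror of $\mathcal S$. We compute in two ways the correlation between the letters that surround a word. This leads to the constant $\kappa$ in Section 3.1, and to a combinatorial description of logistic pairs in Sections 3.2 and 3.3.

### 3.1 The curvature

Let $U$ be a cut of $<^*$, $V$ a cut of $<$, and $w$ a word. Put
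$$\alpha=\frac{\pi(Uw)}{\pi(w)},\qquad\beta=\frac{\pi(wV)}{\pi(w)},\qquad\gamma=\frac{\pi(UwV)}{\pi(w)}.\tag{2}$$
Let $x_w:I\to I_w$ and $y_w:I\to J_w$ be the affine bijections with slopes $\varepsilon(w)\pi(w)$ and $\varepsilon^*(w)\pi(w)$. Then $I_{wV}=x_w([0,\beta])$ and $J_{Uw}=y_w([0,\alpha])$. By (1),
$$\alpha=\int_0^1g_U\circ x_w,\qquad\beta=\int_0^1g^*_V\circ y_w,\qquad\gamma=\int_0^\beta g_U\circ x_w=\int_0^\alpha g_V^*\circ y_w.\tag{3}$$

**Theorem 7 (Curvature).** *Assume that $\mathcal S$ is $C^2$ over some interval and that $\mathcal S^*$ is $C^2$ over some interval. Then there is a real number $\kappa$ such that*

*(i) $\mathcal S$ is $\kappa$-logistic for $<^*$ over every interval over which it is $C^2$;*

*(ii) $\mathcal S^*$ is $\kappa$-logistic for $<$ over every interval over which it is $C^2$;*

*(iii) $\kappa=0$ or $\varepsilon=\varepsilon^*$.*

*Proof.* Let $\mathcal S$ be $C^2$ over $K$ and $\mathcal S^*$ be $C^2$ over $K^*$. Suppose that $I_w\subseteq K$ and $J_w\subseteq K^*$. By (3) and the mean value theorem,
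$$\alpha\beta-\gamma=\int_0^\beta\!\!\int_\beta^1\big[g_U(x_w(t'))-g_U(x_w(t))\big]\,dt'\,dt=\tfrac12\,\varepsilon(w)\pi(w)\,\beta(1-\beta)\,g_U'(\xi)$$
for some $\xi\in I_w$. The same computation applies to the mirror. So, for some $\xi^*\in J_w$,
$$\frac{g_U'(\xi)}{\alpha(1-\alpha)}=\varepsilon(w)\varepsilon^*(w)\,\frac{(g_V^*)'(\xi^*)}{\beta(1-\beta)}.\tag{4}$$

Take $x$ interior to $K$ and $y$ interior to $K^*$. Choose words $u_n,v_n$ of length $n$ with $x\in I_{u_n}$ and $y\in J_{v_n}$. Put $w=u_nz_nv_n$, where $z_n$ is empty or a letter, chosen so that $\varepsilon(w)\varepsilon^*(w)=1$. We have $I_w\subseteq I_{u_n}$ and $J_w\subseteq J_{v_n}$. Hence $\xi\to x$, $\xi^*\to y$, $\alpha\to g_U(x)$ and $\beta\to g_V^*(y)$, and (4) becomes
$$(\operatorname{logit}g_U)'(x)=(\operatorname{logit}g_V^*)'(y).$$
Since $(K,U,x)$ and $(K^*,V,y)$ vary independently, both sides equal one constant $\kappa$. If $\varepsilon\neq\varepsilon^*$, one can also choose $z_n$ so that the sign in (4) is $-1$, and then $\kappa=-\kappa$. ∎

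We call $\kappa$ the *curvature* of the pair.

### 3.2 Defects

To recognize the logistic form on finite words, we use the copulas of Frank [9], with the sign of the usual parameter reversed:
$$C_\theta(\alpha,\beta)=\frac1\theta\log\Big(1+\frac{(e^{\theta\alpha}-1)(e^{\theta\beta}-1)}{e^\theta-1}\Big),\qquad C_0(\alpha,\beta)=\alpha\beta .$$
Their symmetry in $\alpha$ and $\beta$ is what allows time to be reversed.

**Lemma 8.** *For $0<\alpha<1$, the function $\ell(t)=\partial_tC_\theta(\alpha,t)$ is the only function on $I$ with integral $\alpha$ whose logit is affine of slope $\theta$. Moreover, $C_\theta$ is the distribution function of a probability on $I^2$ with uniform marginals, whose density is positive and at most $e^{|\theta|}$.*

*Proof.* The case $\theta=0$ is clear. Otherwise, differentiation gives
$$\operatorname{logit}\ell(t)=\theta t+\tau(\alpha),\qquad\tau(\alpha)=\log\frac{e^{\theta\alpha}-1}{e^\theta-e^{\theta\alpha}},$$
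and $\int_0^1\ell=C_\theta(\alpha,1)=\alpha$. Uniqueness holds because the integral increases strictly with the intercept. The density $\partial_\alpha\ell=\tau'(\alpha)\,\ell(1-\ell)$ is positive. As a function of $t$, it has integral $1$ and logarithmic derivative $\theta(1-2\ell)$, whence the bound. ∎

Two types and a number $\kappa$ are called *admissible* when $\kappa=0$ or $\varepsilon=\varepsilon^*$. We assume this for the rest of Section 3.2.

**Definition 9 (Defect).** A word $w$ is *$\kappa$-regular* when, with notation (2),
$$\gamma=C_{\kappa\varepsilon(w)\pi(w)}(\alpha,\beta)\quad\text{for all cuts }U,V.$$
Otherwise it is a *$\kappa$-defect*.

In particular, $w$ is $0$-regular when $\pi(awb)\pi(w)=\pi(aw)\pi(wb)$ for all letters $a,b$.

**Proposition 10.** *The source $\mathcal S$ is $\kappa$-logistic for $<^*$ over $I_c$ if and only if no $\kappa$-defect begins with $c$. The mirror $\mathcal S^*$ is $\kappa$-logistic for $<$ over $J_c$ if and only if no $\kappa$-defect ends with $c$.*

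*Proof.* For a cut $U$, let $\ell_w^U$ be the function on $I_w$ with integral $\pi(Uw)$ whose logit is affine of slope $\kappa$. By Lemma 8, its integral over $I_{wV}$ is $\pi(w)\,C_{\kappa\varepsilon(w)\pi(w)}(\alpha,\beta)$. Taking differences in $V$, we see that $w$ is regular if and only if $\int_{I_{wb}}\ell^U_w=\pi(Uwb)$ for all $U$ and $b$. This means that every $\ell^U_{wb}$ is the restriction of $\ell^U_w$.

If $\mathcal S$ is $\kappa$-logistic over $I_c$, then $\ell^U_w=g_U$ on $I_w$ for every $w$ beginning with $c$, so these words are regular. Conversely, if they are all regular, each of these $\ell_w^U$ is a restriction of $\ell_c^U$. Then $\ell^U_c$ and $g_U$ have the same integral over every $I_w\subseteq I_c$, so they agree almost everywhere on $I_c$.

Finally, $C_\theta$ is symmetric and $\kappa\varepsilon=\kappa\varepsilon^*$. Hence $w$ is regular for $(\mathcal S,\mathcal S^*)$ exactly when $\overline w$ is regular for $(\mathcal S^*,\mathcal S)$. This gives the second assertion. ∎

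Defects can be prescribed freely. The proof builds the law by successive couplings, a method attributed to Ornstein in [4].

**Proposition 11.** *Fix two types and a number $\kappa$ that are admissible, a positive probability vector $(p_a)$, and any set $D\subseteq\mathcal W$. There are a source and a mirror of these types, with $\pi(a)=p_a$, whose set of $\kappa$-defects is $D$. They are unique when $D$ is empty.*

*Proof.* **Step 1: construction.** Suppose that $\pi$ is defined, positive and consistent on words of length at most $n+1$, and let $w\in\mathcal A^n$. Divide the first side of $I^2$ into intervals of lengths $\pi(aw)/\pi(w)$, in the order $<^*$. Divide the second side into intervals of lengths $\pi(wb)/\pi(w)$, in the order $<$. Let $F_{ab}$ be $\pi(w)$ times the mass of the rectangle $(a,b)$ for $C_{\kappa\varepsilon(w)\pi(w)}$.

The matrix $F$ is positive, with row sums $\pi(aw)$ and column sums $\pi(wb)$. The word $w$ is regular exactly when $\pi(awb)=F_{ab}$ for all $a,b$. If $w\notin D$, we take this as the definition of $\pi(awb)$; uniqueness for empty $D$ follows. If $w\in D$, we first add $\left(\begin{smallmatrix}\eta&-\eta\\-\eta&\eta\end{smallmatrix}\right)$ to a $2\times2$ submatrix, where $\eta=\frac12\min F_{ab}$. In both cases positivity and consistency persist. By Lemma 8,
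$$\pi(awb)\le B\,\frac{\pi(aw)\pi(wb)}{\pi(w)},\qquad B=2e^{|\kappa|}.\tag{5}$$

**Step 2: absence of atoms.** By Lemma 3, it remains to show that $\max_{w\in\mathcal A^n}\pi(w)\to0$. If this fails, the shift-invariant measure on $\mathcal A^{\mathbb N}$ defined by $\pi$ has an atom, which is periodic by Poincaré recurrence. The points of its orbit have mass at least $m>0$. Let $O_n$ be the set of their prefixes of length $n$, and put $\Sigma_n=\sum_{w\in O_n}\pi(w)$.

For $n$ at least the period, each $w\in O_n$ has one left extension $a_ww$ and one right extension $wb_w$ in $O_{n+1}$. Therefore
$$e_n:=\Sigma_n-\Sigma_{n+1}=\sum_{w\in O_n}\sum_{a\ne a_w}\pi(aw)=\sum_{w\in O_n}\sum_{b\ne b_w}\pi(wb)$$
is positive and summable. Inclusion–exclusion and (5) give
$$e_n-e_{n+1}=\sum_{w\in O_n}\ \sum_{a\neq a_w,\ b\ne b_w}\pi(awb)\le\frac Bm\,e_n^2 .$$
Hence $1/e_{n+1}\le1/e_n+2B/m$ for large $n$. This forces $\sum e_n=\infty$, a contradiction. ∎

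### 3.3 Two classifications

**Theorem 12 (Smooth pairs).** *Fix two types, and consider the pairs $(\mathcal S,\mathcal S^*)$ of $C^2$ sources of these types that are mirrors of each other.*

*(i) If $\varepsilon\ne\varepsilon^*$, they are the memoryless pairs.*

*(ii) If $\varepsilon=\varepsilon^*$, there is exactly one pair for each positive vector of letter probabilities and each curvature $\kappa\in\mathbb R$.*

*(iii) If the two types coincide, then $\mathcal S=\mathcal S^*$. A $C^2$ source emits a reversible process if and only if it is logistic over $I$ for its own order.*

*Proof.* By Theorem 7, Remark 6 and Proposition 10, these pairs are exactly those that have no $\kappa$-defect for some admissible $\kappa$. Proposition 11 gives (i) and (ii). When the types coincide, the pairs $(\mathcal S,\mathcal S^*)$ and $(\mathcal S^*,\mathcal S)$ have the same parameters, so they are equal. The last assertion follows by taking for $\mathcal S^*$ the mirror of the same type as $\mathcal S$. ∎

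**Theorem 13 (Reversal of a VLMC).**

*(i) Let $\mathcal N$ and $\mathcal N'$ be context trees, and put $D=\mathcal N\cap\overline{\mathcal N'}$. They are the smallest trees of a non-null stationary VLMC and of its reversal if and only if*
$$\mathcal N=\operatorname{Pref}(D)\quad\text{and}\quad\mathcal N'=\operatorname{Pref}(\overline D).$$

*(ii) Let $\mathcal N$ be a context tree. The reversal of every non-null stationary VLMC on $\mathcal N$ is a VLMC if and only if at most countably many left-infinite words have all their finite suffixes among the factors of words of $\mathcal N$.*

*Proof.* Let $D_0$ be the set of $0$-defects. By Proposition 10,
$$\mathcal N(\mathcal S)=\operatorname{Pref}(D_0),\qquad\mathcal N(\mathcal S^*)=\operatorname{Pref}(\overline{D_0}).\tag{6}$$
By Proposition 11, every set $D_0$ occurs.

(i) If the pair of trees is realized, then $D_0\subseteq D$. The two equalities follow from (6), since $\mathcal N$ and $\mathcal N'$ are prefix-closed. For the converse, take $D_0=D$.

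(ii) For a VLMC on $\mathcal N$ we have $D_0\subseteq\mathcal N$, so $\mathcal N(\mathcal S^*)\subseteq\operatorname{Pref}(\overline{\mathcal N})$. Equality holds when $D_0=\mathcal N$. As $\mathcal N$ is prefix-closed, $\operatorname{Pref}(\overline{\mathcal N})$ is the set of reversed factors of words of $\mathcal N$. Its infinite branches are the reversals of the left-infinite words in the statement. ∎

## 4 Smooth sources

In this section, $\mathcal S$ is a $C^2$ source. Section 4.1 shows that, at small scales, its predictions look like certain compact sets $\Omega_x$. The source is logistic when these sets are intervals (Section 4.2). When they have positive measure, a $C^3$ source is conjugate to a piecewise homographic map (Section 4.3).

### 4.1 Predictions and fibres

Fix $\delta>0$ such that $\delta\le g_a\le\rho:=1-\delta$ for all $a$. For $w\in\mathcal A^n$ we have $|h_w'|\le\rho^n$, and $\sum_{w\in\mathcal A^n}|h_w'|=1$. We shall use the following fact several times:
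$$\text{a nonempty closed subset of }I\text{ that is stable under every }h_a\text{ equals }I.\tag{7}$$
Indeed, such a set meets every $I_w$.

Put $\sigma_w=h_w''/h_w'$. The chain rule gives
$$\sigma_{vw}=\sigma_w+h_w'\cdot\sigma_v\circ h_w.\tag{8}$$
Hence all the $|\sigma_w|$ are bounded by one constant $M$. Moreover, when $w$ runs through the suffixes of $s\in\mathcal L$, $\sigma_w$ converges to a function $\sigma_s$, uniformly on $\mathcal L\times I$. The limit is continuous in $(s,x)$, and (8) remains true for $v\in\mathcal L$.

The probability density $k_w=|h_w'|/\pi(w)$ has logarithmic derivative $\sigma_w$. So it lies between $e^{-M}$ and $e^M$, and it converges uniformly to the density $k_s$ whose logarithmic derivative is $\sigma_s$. Since $\pi(wv)/\pi(w)=\int_{I_v}k_w$, the function
$$q_s(b)=\int_{I_b}k_s$$
is the continuous version of $\mathbf P(Y_0=b\mid\dots Y_{-2}Y_{-1}=s)$, the process being extended to negative times. The same formula gives
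$$q_{sw}(b)=\int_{I_{wb}}k_s\Big/\int_{I_w}k_s.\tag{9}$$

Define the *prediction sets* and the *fibres* by
$$P_b^w=\{q_{sw}(b):s\in\mathcal L\},\qquad\Omega_x^w=\{\sigma_{sw}(x):s\in\mathcal L\},$$
omitting $w$ when it is empty. These sets are compact, and $\Omega_x$ depends continuously on $x$ for the Hausdorff distance. By (8),
$$\Omega_x=\bigcup_{w\in\mathcal A^n}\Omega^w_x,\qquad\Omega_x^w=\sigma_w(x)+h_w'(x)\,\Omega_{h_w(x)}.\tag{10}$$
The $\Omega_x$ are thus the fibres of the attractor of one of the area-preserving skew products of Arnoux and Schmidt [1].

Let $\mu$ be the law of the past, so that $\mu(\mathcal Lw)=\pi(w)$, and put $\mu_x(ds)=k_s(x)\,\mu(ds)$.

**Lemma 14.** *(i) The number $\lambda=|\Omega_x|$ does not depend on $x$. The set $\Omega_x^w\cap\Omega_x^{w'}$ is null when neither of $w,w'$ is a suffix of the other.*

*(ii) One has $\mu_x(\mathcal Lw)=|h_w'(x)|$. If $\lambda>0$, the map $s\mapsto\sigma_s(x)$ sends the restriction of $\mu_x$ to $\mathcal Lw$ to $1/\lambda$ times Lebesgue measure on $\Omega_x^w$.*

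*Proof.* (i) The function $x\mapsto|\Omega_x|$ is upper semicontinuous, and (10) gives $|\Omega_x|\le\sum_ag_a(x)|\Omega_{h_a(x)}|$. The set where it is maximal is therefore nonempty, closed and stable, and (7) applies. Consequently $|\Omega_x^w|=\lambda|h_w'(x)|$. For $w\in\mathcal A^n$, these measures add up to the measure of the union, so the overlaps are null. For words of different lengths, replace the longer one by its suffix of the same length as the other.

(ii) We have
$$\mu_x(\mathcal Lw)=\lim_n\sum_{v\in\mathcal A^n}\pi(vw)k_{vw}(x)=\lim_n\sum_{v\in\mathcal A^n}|h_{vw}'(x)|=|h_w'(x)|.$$
By this and (i), the integral of a continuous function $f$ against either measure in the statement is $\lim_n\sum_{v\in\mathcal A^n}|h'_{vw}(x)|\,f(\sigma_{vw}(x))$. ∎

From now on, $b_0$ is the first letter for the order $<$.

**Lemma 15.** *There are numbers $r_{w,b}$, with $|r_{w,b}|\le\pi(w)$, such that*
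$$q_{sw}(b)=\frac{\pi(wb)}{\pi(w)}+r_{w,b}\,\sigma_s(x)+o(\pi(w))$$
*as the length of $w$ tends to infinity, uniformly in $w$, in $s\in\mathcal L$ and in $x\in I_w$. Moreover, $|r_{w,b_0}|/\pi(w)$ is bounded away from $0$.*

*Proof.* Let $m_w$ be the midpoint of $I_w$. The $\sigma_s$ are uniformly bounded and equicontinuous. So, uniformly for $z\in I_w$,
$$k_s(z)/k_s(m_w)=1+\sigma_s(x)(z-m_w)+o(\pi(w)).$$
Inserting this in (9) gives the expansion, with
$$r_{w,b}=(m_{wb}-m_w)\,\pi(wb)/\pi(w).$$
Since $I_{wb_0}$ shares an endpoint with $I_w$, we have $|m_{wb_0}-m_w|=\frac12(\pi(w)-\pi(wb_0))$. The last assertion then follows from the bound $\pi(wb)/\pi(w)\ge e^{-M}\pi(b)$, valid for every letter $b$. ∎

### 4.2 Sources with a $C^1$ mirror

**Theorem 16.** *For a $C^2$ source $\mathcal S$, the following are equivalent:*

*(i) some mirror of $\mathcal S$ is $C^1$ over some interval;*

*(ii) $\mathcal S$ is logistic over $I$ for some order on $\mathcal A$;*

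*(iii) some mirror of $\mathcal S$ has analytic branches with nonvanishing derivative on $I$.*

*Proof.* If (ii) holds for the order $\prec$, the mirror of type $(\prec,\varepsilon)$ is logistic over $I$ by Proposition 10. This gives (iii), which clearly implies (i). Assume now (i), and choose a word $v$ such that $\mathcal S^*$ is $C^1$ over $J_v$.

**Step 1: the fibres are intervals.** Let $w$ end with $v$. By (1), $q_{sw}(b_0)=g_{b_0}^*(y)$, where $y$ is the point common to the $J_u$ for all suffixes $u$ of $sw$. Every point of $J_w$ arises in this way, so $P_{b_0}^w=g^*_{b_0}(J_w)$ is an interval.

Given $x\in I$, choose $u_n\in\mathcal A^n$ with $x\in I_{u_n}$, and a point $x_n\in I_{u_nv}$. By Lemma 15, $\Omega_{x_n}$ is at Hausdorff distance $o(1)$ from an affine image of $P_{b_0}^{u_nv}$. Since $x_n\to x$, the set $\Omega_x$ is a limit of intervals. It is therefore an interval, of length $\lambda$.

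**Step 2: the logistic equation.** Differentiating $\int k_s(x)\,\mu(ds)=1$ gives $\int\sigma_s(x)\,\mu_x(ds)=0$. If $\lambda=0$, this means that $\Omega_x=\{0\}$ for all $x$. Then $\sigma_a=0$ by (10), and the source is affine.

If $\lambda>0$, Lemma 14(ii) shows that $\Omega_x=[-\lambda/2,\lambda/2]$. By (10), $\Omega_x^a$ is the interval with centre $g_a'(x)/g_a(x)$ and length $\lambda g_a(x)$. These intervals tile $\Omega_x$. Their centres are distinct and continuous in $x$, so they lie in an order $\prec$ that does not depend on $x$. For a cut $U$ of this order,
$$\lambda g_U'(x)=\sum_{a\in U}\int_{\Omega_x^a}r\,dr=\int_{-\lambda/2}^{-\lambda/2+\lambda g_U(x)}r\,dr=-\frac{\lambda^2}2\,g_U(x)\big(1-g_U(x)\big).$$
Thus $(\operatorname{logit}g_U)'=-\lambda/2$. ∎

### 4.3 The size of the prediction sets

Assume now that $\mathcal S$ is a $C^3$ source. The Schwarzian derivatives $Q_w=\sigma_w'-\frac12\sigma_w^2$ of the $h_w$ satisfy
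$$Q_{vw}=Q_w+(h_w')^2\cdot Q_v\circ h_w.\tag{11}$$
As before, they converge uniformly along suffixes to a function $Q_s(x)$ that is continuous on $\mathcal L\times I$, and (11) holds for $v\in\mathcal L$. Hence $\sigma_s$ is $C^1$, with
$$\sigma_s'=Q_s+\tfrac12\sigma_s^2.\tag{12}$$
Enlarging $M$, we may assume that it is positive and also bounds $|Q_s|$ and $|\sigma_s'|$.

The next proof counts close pairs, as in the transversality method of Peres and Solomyak [14].

**Lemma 17.** *Assume that $\lambda>0$, and let $0<x<1$. If $\sigma_s(x)=\sigma_{s'}(x)$, then $Q_s(x)=Q_{s'}(x)$.*

*Proof.* Otherwise $\sigma_s-\sigma_{s'}$ changes sign at $x$, by (12). By continuity, $s$ and $s'$ have distinct suffixes $w,w'$ of equal length such that $\sigma_t-\sigma_{t'}$ takes both signs for all $(t,t')\in\mathcal Lw\times\mathcal Lw'$. Consider
$$A(\eta)=\int_I(\mu_z\otimes\mu_z)\big\{(t,t')\in\mathcal Lw\times\mathcal Lw':\ |\sigma_t(z)-\sigma_{t'}(z)|\le\eta\big\}\,dz.$$
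Each difference $\sigma_t-\sigma_{t'}$ has a zero and is $2M$-Lipschitz. Integrating first in $z$ gives, for small $\eta$,
$$A(\eta)\ge e^{-2M}\pi(w)\pi(w')\,\frac{\eta}{2M}.$$
On the other hand, by Lemma 14(ii),
$$A(\eta)=\lambda^{-2}\int_I\int_{-\eta}^{\eta}\big|\Omega_z^w\cap(\Omega_z^{w'}+r)\big|\,dr\,dz .$$
The integrand is bounded and continuous in $r$, and it vanishes at $r=0$ by Lemma 14(i). Dominated convergence gives $A(\eta)=o(\eta)$, a contradiction. ∎

For self-similar sets, the analogue of the next lemma is due to Schief [15].

**Lemma 18.** *If $\lambda>0$, then $\Omega_x$ has nonempty interior for some $x\in\,]0,1[$.*

*Proof.* Fix $x_0\in I$, a density point $r_0$ of $\Omega_{x_0}$, and $0<\eta<1$. For each $s\in\mathcal L$, take its shortest suffix $w$ such that $|h_w'(x_0)|\le\eta$. The resulting sets $\Omega_{x_0}^w$ cover $\Omega_{x_0}$ and have null overlaps. Each has measure at least $\lambda\delta\eta$ and diameter at most $2M\eta$. So at most $(2+4M)/(\lambda\delta)$ of them meet $[r_0-\eta,r_0+\eta]$.

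By (10), the map $r\mapsto(r-r_0)/\eta$ turns these pieces into sets $c_j+d_j\Omega_{x_j}$, with $|d_j|\le1$ and $|c_j|\le1+M$. Along some sequence $\eta\to0$, their number is constant and all the parameters converge. Since $r_0$ is a density point, the limit sets cover $[-1,1]$. They are closed and finite in number, so one of them has nonempty interior. Hence some $\Omega_z$, $z\in I$, contains an interval $K$ of positive length.

The interval $K$ is covered by those $\Omega_z^w$, $w\in\mathcal A^n$, that have nonempty interior. Indeed, their union is closed and the union of the others is nowhere dense. For large $n$, at least three such sets are needed. For one of them, $I_w$ contains neither $0$ nor $1$, and $x=h_w(z)$ is as required by (10). ∎

**Theorem 19 (Dichotomy).** *For a $C^3$ source, exactly one of the following holds.*

*(i) For every letter $b$, the prediction set $P_b$ has Lebesgue measure zero.*

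*(ii) The set $P_{b_0}$ has nonempty interior, and there is an increasing $C^3$ diffeomorphism $\varphi$ of $I$ such that every $\varphi\circ h_a\circ\varphi^{-1}$ is a homography.*

*Proof.* The two cases exclude each other. We show that they correspond to $\lambda=0$ and $\lambda>0$.

**Case $\lambda=0$.** Let $\zeta>0$. By continuity of the fibres and compactness of $I$, there is $\eta>0$ such that the $\eta$-neighbourhood of every $\Omega_x$ has measure at most $\zeta$. A maximal $\eta$-separated subset of $\Omega_x$ then has at most $\zeta/\eta$ points.

By Lemma 15, for $n$ large and $w\in\mathcal A^n$, the set $P_b^w$ is covered by at most $\zeta/\eta$ intervals of radius $2\eta\pi(w)$. Summing over $w$ gives $|P_b|\le4\zeta$, and (i) follows.

**Case $\lambda>0$.** By Lemma 18, choose $x\in\,]0,1[$ and a nonempty open interval $K\subseteq\Omega_x$. By Lemma 17, there is a function $f$ on $\Omega_x$ such that $Q_s(x)=f(\sigma_s(x))$. It is continuous because $\mathcal L$ is compact. By (11), its range is covered by intervals of total length at most
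$$2M\sum_{w\in\mathcal A^n}h_w'(x)^2\le2M\rho^n$$
for every $n$. The range is thus a null set, and $f$ is constant on $K$.

Let $E$ be the closed set of points $z$ at which $Q_s(z)$ does not depend on $s$. There is a word $w$ such that $\Omega_x^w\subseteq K$. Then $Q_{sw}(x)$ does not depend on $s$, so $h_w(x)\in E$ by (11). The same formula shows that $E$ is stable under each $h_a$. By (7), $E=I$: all the $Q_s$ equal one function $Q$.

Fix $s$ and put $\varphi(z)=\int_0^zk_s$. This is an increasing $C^3$ diffeomorphism of $I$ with Schwarzian derivative $Q$. The Schwarzian derivative of $\varphi\circ h_a$ is
$$Q_a+(h_a')^2\cdot Q\circ h_a=Q_{sa}=Q.$$
Two maps with the same Schwarzian derivative differ by composition on the left with a homography. So $\varphi\circ h_a\circ\varphi^{-1}$ is a homography.

Finally, all the $\sigma_s$ solve the same differential equation (12), so two of them either coincide or never meet. If $\sigma_s>\sigma_{s'}$, the ratio $k_s/k_{s'}$ increases strictly. Since $I_{b_0}=[0,\pi(b_0)]$, this gives $q_s(b_0)<q_{s'}(b_0)$. Hence $q_s(b_0)$ is a strictly decreasing function of $\sigma_s(x)$, and this function is continuous for the same reason as $f$. It maps $K$ onto an open interval contained in $P_{b_0}$. ∎

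## 5 Examples

### 5.1 Combs and bamboos

Let $\mathcal A=\{0,1\}$, and let $\mathcal N$ be the set of prefixes of one right-infinite word $r$. The infinite comb and the bamboo blossom of [5] correspond to $r=0^\infty$ and $r=(01)^\infty$. Theorem 13 and Formula (6) give the following picture for non-null stationary VLMC.

1. The reversal of a comb is a comb.
2. The reversal of a bamboo blossom is a VLMC on the tree of all alternating words. For some transition probabilities, both infinite branches of this tree are needed.
3. If $r$ is the Fibonacci word, uncountably many left-infinite words have all their factors in $r$. So some VLMC on $\mathcal N$ has a reversal that is not a VLMC.
4. If $r$ contains every finite word, take $D_0=\mathcal N$. The reversal then has no finite context at all. By Theorem 7, no mirror of this piecewise affine source is $C^2$ over any interval.

Both examples of [5] enjoy a renewal property. Being a VLMC in both directions does not force one. Indeed, take $D_0=\{0^n1w10^n:\ n\ge1,\ w\in\mathcal A^n\}$. Both trees then have $0^\infty$ as their only infinite branch. If an occurrence of some word made past and future independent, every word containing it would be $0$-regular. But here every word is a factor of a defect.

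### 5.2 Two increasing branches

By Lemma 8, the logistic sources with two increasing branches, placed in the order $0<1$, are
$$h_0(x)=C_\kappa(p,x),\qquad h_1(x)=p+x-C_\kappa(p,x),\qquad0<p<1,\quad\kappa\in\mathbb R.\tag{13}$$
Each is its own mirror by Theorem 12. For $\kappa=0$ they are the memoryless sources.

**Proposition 20.** *For a $C^3$ source of this type, $P_0$ is an interval of positive length if the source has the form (13) with $\kappa\neq0$. Otherwise $P_0$ is a null set.*

*Proof.* For the source (13), Step 1 in the proof of Theorem 16 gives $P_0=g_0(I)$. This is a single point exactly when $\kappa=0$.

Conversely, assume that $|P_0|>0$. By Theorem 19, the source is conjugate to a pair of increasing homographies. After a further homographic conjugacy, their images are $[0,\frac12]$ and $[\frac12,1]$. They are then determined by their derivatives at their respective fixed points $0$ and $1$, which equal $g_0(0)$ and $g_1(1)$.

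Some source $(\tilde h_0,\tilde h_1)$ of the form (13) has these same two derivatives. By Remark 6, it is conjugate to the same pair of homographies. So $\psi\circ h_a=\tilde h_a\circ\psi$ for an increasing $C^1$ diffeomorphism $\psi$ of $I$. Differentiating and summing gives $\psi'=\sum_ag_a\cdot\psi'\circ h_a$. By (7), applied to the set where $\psi'$ is maximal, $\psi'$ is constant. Hence $\psi$ is the identity. ∎

For instance, the source with $g_0(x)=(1+x)/3$ has polynomial inverse branches. Yet its prediction sets are null, and none of its mirrors is $C^1$ over any interval.

### 5.3 Reversible sources of class $C^{1+\alpha}$

In Theorems 7, 12 and 16, the class $C^2$ cannot be replaced by any smaller Hölder exponent.

**Proposition 21.** *For every $0<\alpha<1$, there is a source that is its own mirror, whose $g_a$ are positive and $\alpha$-Hölder on $I$, and that is not logistic over $I$.*

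*Proof.* Start from a source (13) with $\kappa\ne0$. Its law $\pi$ is reversible and is not memoryless. Put $t=1/\alpha$ and $Hf=\sum_ag_a^t\cdot f\circ h_a$.

By Ruelle's theorem [3, Chapter 1], there are $\Lambda>0$, a probability $\nu$ with $\nu H=\Lambda\nu$, and a positive function $\psi=\lim\Lambda^{-n}H^n1$ with $H\psi=\Lambda\psi$ and $\nu(\psi)=1$. Moreover,
$$\tilde\pi(w)=\Lambda^{-n}\int|h_w'|^t\,\psi\circ h_w\,d\nu,\qquad w\in\mathcal A^n,$$
is an ergodic stationary law. The same theorem with exponent $1$ shows that $\pi$ is ergodic. The function $\psi$ is Lipschitz, because each $\log H^n1$ is $tM$-Lipschitz.

Write $\asymp$ for equality up to bounded factors. Then
$$\tilde\pi(w)\asymp\Lambda^{-n}\pi(w)^t.\tag{14}$$
In particular $\tilde\pi(\overline w)\asymp\tilde\pi(w)$, so $\tilde\pi$ is reversible by ergodicity. The source $\tilde{\mathcal S}$ with law $\tilde\pi$ and the same type as (13) is therefore its own mirror.

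**Regularity.** Let $\Phi$ be the homeomorphism of $I$ that maps each $\tilde I_w$ onto $I_w$. The ratio $\tilde\pi(aw)/\tilde\pi(w)$ is a weighted mean over $I_w$ of the positive Lipschitz function
$$G_a=g_a^t\cdot\psi\circ h_a/(\Lambda\psi).$$
Hence $\tilde g_a=G_a\circ\Phi$.

Summing (14) over $\mathcal A^n$ shows that $\Lambda\le1$, so $\pi(w)=O(\tilde\pi(w)^\alpha)$. By (14), the ratios $\tilde\pi(wb)/\tilde\pi(w)$ are also bounded away from $0$. An interval of length $\eta$ therefore meets a bounded number of the maximal intervals $\tilde I_w$ of length at most $\eta$. Its image under $\Phi$ has length $O(\eta^\alpha)$. Thus $\tilde g_a$ is $\alpha$-Hölder.

**The source is not logistic.** One cannot have $\pi(w)\asymp\prod_ip_{w_i}$ for constants $p_0,p_1>0$. Summation would give $p_0+p_1=1$, and $\pi$ would be memoryless by ergodicity. In view of (14), it follows that $\tilde\pi$ is not memoryless and that $\tilde\pi\ne\pi$.

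The two ergodic laws are therefore mutually singular, so $\Phi'=0$ almost everywhere. Hence $\tilde g_0$ is a nonconstant function whose derivative vanishes almost everywhere. It cannot be logistic. ∎

## 6 Further remarks and open questions

### 6.1 Continued fractions

The Gauss map has infinitely many branches and lies outside our frame, but it fits the formulae. Given the current point $z$, the preceding digit is at least $n$ with probability $(1+z)/(n+z)$. In the coordinate $x=\log_2(1+z)$, which makes the Gauss measure uniform, the logit of this probability is
$$x\log2-\log(n-1),\qquad n\ge2.$$
So the continued fraction source is logistic with curvature $\log2$. It would be interesting to extend Section 4 to infinite alphabets, and also to intermittent sources, for which the bound $|h_w'|\le\rho^n$ is lost.

### 6.2 Homographic sources

Theorem 19 does not assert that every source conjugate to a piecewise homographic map falls in case (ii); memoryless sources do not. Proposition 20 settles the matter for two increasing branches. Which homographic sources with three or more branches have prediction sets of positive measure?

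Finally, the proof of Theorem 19 uses the Schwarzian derivative, whereas Theorem 16 needs only two derivatives. We do not know whether the dichotomy holds for $C^2$ sources, with a $C^2$ conjugacy.
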